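# Seeding from Logarithmically Many Cascade Simulations: A Short Proof of the Edge Query Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckles, Esfandiari, Mossel and Rahimian showed how to choose $k$ seeds in an unknown $n$-node network with independent cascade probability $p$. Their expected spread is at least $(1-1/e)\mathsf{OPT}-\epsilon n$, and they use $\tilde O_\epsilon(pn^2+\sqrt{kp}\,n^{1.5}+kn)$ edge queries and time. We give a short, elementary proof of their theorem with the better query bound $O(\epsilon^{-3}pn^2\log n)$. Our algorithm simulates the cascade $O(\epsilon^{-3}\log n)$ times, reweights the nodes after each simulation, and draws the seeds at random according to the weights. The proof needs no concentration inequality, union bound, greedy analysis or truncated search.

## 1. Introduction

A health agency that can enroll only a few people, or a firm with only a few samples to give away, wants to pick those whose influence will travel furthest. The standard methods for this task start from a map of the social network (Kempe et al. 2003). In the field, each tie on that map must be paid for by a survey or a crawl. Eckles et al. (2022) asked how many ties one has to learn. Their main theorem shows that, when the cascade probability and the seed budget are small, good seeds can be found from a small fraction of the $n^2$ possible ties.

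In this work, we reprove their theorem by a shorter route. One simulation of the cascade on the whole network costs at most $pn^2$ queries in expectation. It is therefore enough to show that logarithmically many simulations suffice, *however large $k$ is*.

Section 2 describes the model and assigns a score to each node in a simulation. Section 3 presents the algorithm and its guarantee, and Section 4 concludes. Appendix A compares our argument with the closest ones. Appendix B contains the complete proof, which quotes no outside result. Appendix C treats directed graphs.

### 1.1. Main contributions

Let $\mathsf{OPT}$ be the largest expected spread attainable with $k$ seeds in an undirected network. The statement to be proved is the following.

**Guarantee of Eckles et al. (2022, Theorem 7).** *Suppose $0<\epsilon\le1$ and $n\ge(30/\epsilon)^2$. Then $k$ seeds with expected spread at least $(1-1/e)\mathsf{OPT}-\epsilon n$ can be found with an expected number of edge queries, and an expected run time, of*
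$$O_\epsilon\big(pn^2\log^4n+\sqrt{kp}\,n^{1.5}\log^{5.5}n+kn\log^{3.5}n\big).$$

With its dependence on $\epsilon$ written out, their bound is a sum of nonnegative terms that includes $\epsilon^{-6}\log^2(7/\epsilon)\,pn^2\log^4n$ and $\epsilon^{-4}k^2\log^4n$. These two terms already dominate our bounds (Theorem 1, Subsection 3.3):

**Guarantee from logarithmically many simulations.** *For every $n\ge2$, the same expected spread is attained with $O(\epsilon^{-3}pn^2\log n)$ expected edge queries and $O(k+\epsilon^{-4}pn^2\log^2n)$ expected run time.*

The idea is to learn a probability distribution on the nodes from which all $k$ seeds are drawn independently. We keep a fraction $\eta=\epsilon/3$ of its mass uniform. The gradient of the normalized spread in one simulation is then at most $1/\eta$ times the probability that a given component receives exactly one seed. It is thus bounded independently of $k$, and multiplicative weights converges in $O_\epsilon(\log n)$ rounds.

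### 1.2. Related work

Most provable algorithms for influence maximization follow Borgs et al. (2014). They sample enough reverse-reachable sets to estimate the spread of every seed set, and then select greedily. Uniform accuracy over $\binom nk$ sets costs a factor of $k$, which can be recovered by cutting searches short. Eckles et al. (2022) cap the size of the probed components. Following Bateni et al. (2017), they justify the cap by noting that a few random seeds would hit the large components anyway. Our uniform mass serves the same purpose.

More recently, Seddighin (2026) and Zhang (2026) obtained multiplicative guarantees in time nearly linear in the size of the graph, for all $k$. Zhang reserves some random seeds and stops each search when it meets one, a rule that goes back to Guo et al. (2020). Both algorithms may read every edge, so their theorems do not give the $pn^2$ bound.

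Our tools come from continuous optimization. Dughmi (2011) showed that $k$ independent draws make expected coverage concave at the price of a factor $1-1/e$; see also Dughmi et al. (2011). Karimi et al. (2017) apply stochastic gradient ascent to a concave relaxation of influence. Si Salem et al. (2023) and Nikolaou and Terzi (2026) develop related online methods. Lemma 3 is the usual multiplicative weights argument (Arora et al. 2012), with the uniform mixing of Auer et al. (2002). Returning a random iterate is the standard online-to-batch conversion (Cesa-Bianchi et al. 2004). Our contribution is the bound in Lemma 2, and the observation that with it these tools yield the whole theorem.

## 2. Problem setup and preliminary results

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $\mathcal V=\{1,\dots,n\}$, and let $1\le k\le n$. A *live graph* $H$ retains each edge independently with probability $p$. Seeding a set $\mathcal S$ activates the components of $H$ that meet $\mathcal S$, so the expected spread is
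$$\Gamma(\mathcal S)=\mathbb E\sum_{C}|C|\,\mathbf 1\{C\cap\mathcal S\ne\varnothing\},$$
where $C$ ranges over the components of $H$.

**Definition 1 ($k$-IM).** The $k$-influence maximization problem asks for a set of $k$ nodes maximizing $\Gamma$. We fix a maximizer $\Lambda$ and write $\mathsf{OPT}=\Gamma(\Lambda)$.

We use the access model of Eckles et al., in which the nodes and their degrees are known and the edges are not.

**Definition 2 (Edge query and probing).** The edge query $(v,i)$ returns the $i$-th entry of the adjacency list of $v$. To probe $v$ is to make each of its $\deg(v)$ possible queries independently with probability $p$.

Arithmetic operations and draws from standard distributions take unit time. A probe then takes constant time plus constant time per query, since the gaps between queried indices are geometric.

To *simulate* a live graph, probe every node once, and keep an edge if and only if its lower-numbered endpoint revealed it. In expectation this takes $2p|\mathcal E|\le pn^2$ queries and $O(n+pn^2)$ time.

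### 2.1. Seeding from a distribution

For a probability distribution $x$ on $\mathcal V$, write $x(C)=\sum_{v\in C}x(v)$. Let $\mathcal S_x$ be the set of nodes obtained in $k$ independent draws from $x$, and put $F(x)=\mathbb E\,\Gamma(\mathcal S_x)/n$. Given a live graph $H$, define the *score* of a node $v$ in component $C$ by
$$g(v)=\frac{|C|}{n}\,k\,\big(1-x(C)\big)^{k-1},\tag{1}$$
with $0^0=1$. The score is the rate at which extra mass on $v$ would increase the expected fraction of $H$ that is activated. Its average under $x$ is $\langle g,x\rangle=\sum_v g(v)x(v)$.

Our first lemma says that $x$ is a good distribution unless the optimal seeds score well above this average. It is the tangent inequality for a concave function of one variable (Appendix B.1).

**Lemma 1 (Bounding the loss of a distribution).** *For every fixed distribution $x$ and every $0\le\theta\le1$,*
$$F(x)\ \ge\ \theta\Big(1-\frac1e\Big)\frac{\mathsf{OPT}}n-\mathbb E\Big[\frac\theta k\sum_{v\in\Lambda}g(v)-\langle g,x\rangle\Big].$$

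## 3. Approximation guarantees with few simulations

In this section, we build a sequence of distributions against which no node scores much above average in the long run. Subsection 3.1 bounds the scores, Subsection 3.2 constructs the sequence, and Subsection 3.3 combines it with Lemma 1.

### 3.1. Bounding the scores

For a general distribution, a score can be of order $k$. This happens only when a large component has little mass, which a small uniform floor rules out. The proof is in Appendix B.2.

**Lemma 2 (Bounding the scores).** *If $\eta>0$ and $x(u)\ge\eta/n$ for all $u$, then $0\le g(v)\le1/\eta$ for every live graph and every node $v$.*

### 3.2. Reweighting the nodes

Algorithm 1 raises the weight of each node in proportion to its score. Its parameters are a mixing rate $0<\eta<1$, a step size $\lambda>0$ and a number of rounds $T$.

> **Algorithm 1: REWEIGHT$(\eta,\lambda,T)$**
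>
> **Input:** Edge query access to $\mathcal G$, cascade probability $p$ and budget $k$.
> **Output:** A set $\Lambda^\star$ of $k$ seeds.
>
> 1. Set $w_1(v)=1$ for all $v$.
> 2. For $t=1,\dots,T$:
>    - (a) Set $W_t=\sum_v w_t(v)$ and $x_t(v)=(1-\eta)\,w_t(v)/W_t+\eta/n$.
>    - (b) Simulate a fresh live graph, and compute its scores $g_t$ by (1) with $x=x_t$.
>    - (c) Set $w_{t+1}(v)=w_t(v)\,\big(1+\lambda g_t(v)\big)$.
> 3. Pick $t\in\{1,\dots,T\}$ uniformly and draw $k$ nodes independently from $x_t$. Replace any repeats by arbitrary unused nodes, and return the resulting set.

A node that kept scoring far above average would eventually outweigh the total $W_t$, which is impossible. The next lemma makes this precise. It is deterministic, and it is proved in Appendix B.3.

**Lemma 3 (Bounding the advantage of any node).** *If $0\le\lambda g_t(u)\le\eta$ for all $t$ and $u$, then every node $v$ satisfies*
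$$\sum_{t=1}^T\Big[(1-\eta)^2g_t(v)-\langle g_t,x_t\rangle\Big]\ \le\ \frac{\log n}{\lambda}.$$

### 3.3. Bounding the total loss, queries and run time

Lemmas 2 and 3 suggest the parameters
$$\eta=\epsilon/3,\qquad\lambda=\eta^2,\qquad T=\lceil\eta^{-3}\log n\rceil.\tag{2}$$
With this choice, and with $\theta=(1-\eta)^2$, the error term in Lemma 1 averages to at most $\eta$ over the rounds. The queries are those of $T$ simulations. This gives our main result, proved in Appendix B.4.

**Theorem 1.** *For all $n\ge2$, $1\le k\le n$, $0\le p\le1$ and $0<\epsilon\le1$, there is an algorithm that returns a set $\Lambda^\star$ of $k$ seeds with*
$$\mathbb E\,\Gamma(\Lambda^\star)\ge(1-1/e)\mathsf{OPT}-\epsilon n.$$
*In expectation it makes $O(\epsilon^{-3}pn^2\log n)$ edge queries and runs in time $O(k+\epsilon^{-4}pn^2\log^2n)$. The implied constants are absolute.*

## 4. Discussion and future directions

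We have shown that, for an additive guarantee on undirected graphs, the number of cascade simulations need not grow with the number of seeds. For small fixed $\epsilon$, Eckles et al. (2022, Theorem 6) rule out algorithms with $o(pn^2)$ queries. Theorem 1 comes within one logarithm of that bound, and we do not know whether this logarithm is necessary.

The queries of REWEIGHT do not depend on earlier answers or on $k$. A survey can therefore be planned in full before the seeding budget is known. On the other hand, its queries are spread over the whole population. Where it is cheaper to trace links from sampled individuals, a local procedure such as that of Eckles et al., or the one in Appendix C, may be preferable.

## Appendix A. Additional related work

The only earlier proof of the theorem that we know is the original one. It passes from $\Gamma$ through three successive estimators, obtained by sampling initial nodes, sampling cascades and capping components. The first two steps use concentration and a union bound over seed sets, and the third uses a random exchange argument. Further concentration bounds count the retained and discarded queries. The run time relies on the analysis of a randomized greedy algorithm.

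The most economical alternative that we know would be to adapt Zhang (2026) by replacing full neighborhood scans with probes. An additive guarantee would not need that paper's sample-count estimation. It would still need:

- the reverse-reachability identity (Lemma 3.1 there);
- the correctness of stopped searches (Lemma 3.4);
- the analysis of greedy selection with prescribed seeds (Lemma 3.6);
- a Chernoff bound and a union bound over all seed sets (Theorem 3.7);
- a bound on the cost of a stopped search (Lemma 4.1).

The proof of Theorem 1 uses none of these steps. It never estimates the value of a seed set, and its expected query count is at most $T\cdot2p|\mathcal E|$ by inspection.

Among methods that use whole simulations, Sadeh et al. (2020) and Spaeh et al. (2026) obtain the stronger multiplicative guarantee from $O_\epsilon(k\tau\log n)$ simulations, where $\tau$ bounds the number of diffusion steps. The algorithm of Karimi et al. (2017) is the closest to ours in spirit. As Eckles et al. (2022, Appendix A) point out, its analysis calls for order $nk$ gradient steps, which is too many here. Multiplicative updates and Lemma 2 reduce the number of steps to $O_\epsilon(\log n)$.

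## Appendix B. Proofs and other mathematical details

### B.1. Proof of Lemma 1: The tangent inequality

The function $h(a)=1-(1-a)^k$ is increasing and concave on $[0,1]$, and $h(0)=0$. Fix $C\subseteq\mathcal V$ and put $b=\theta|C\cap\Lambda|/k\in[0,1]$. If $C$ meets $\Lambda$, then
$$h(b)\ge h(\theta/k)\ge\theta\,h(1/k)\ge\theta(1-1/e).$$
Concavity gives $h(a)\ge h(b)-h'(a)(b-a)$. Taking $a=x(C)$, we obtain
$$h(x(C))\ \ge\ \theta\Big(1-\frac1e\Big)\mathbf 1\{C\cap\Lambda\ne\varnothing\}-h'(x(C))\Big(\frac\theta k|C\cap\Lambda|-x(C)\Big).\tag{3}$$

Multiply (3) by $|C|/n$, sum over the components of $H$, and take expectations. The left side becomes $F(x)$, because $h(x(C))$ is the probability that $\mathcal S_x$ meets $C$. The first term on the right becomes $\theta(1-1/e)\mathsf{OPT}/n$. The second becomes the error term of the lemma, because $\frac{|C|}{n}h'(x(C))=g(v)$ for each $v\in C$. ∎

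### B.2. Proof of Lemma 2: Scores under a uniform floor

Scores are clearly nonnegative. The floor gives $|C|/n\le x(C)/\eta$, so
$$g(v)\le\frac1\eta\cdot k\,x(C)\big(1-x(C)\big)^{k-1}\le\frac1\eta.$$
The last step holds because $k\,x(C)(1-x(C))^{k-1}$ is the probability that exactly one of $k$ draws from $x$ lands in $C$. ∎

### B.3. Proof of Lemma 3: Comparing one weight with the total

For $0\le a\le\eta$ we have $\log(1+a)\ge a-a^2\ge(1-\eta)a$. Hence
$$\log w_{T+1}(v)\ge(1-\eta)\lambda\sum_t g_t(v).$$
Since $g_t\ge0$ and $w_t/W_t\le x_t/(1-\eta)$, we also have
$$\frac{W_{t+1}}{W_t}=1+\lambda\Big\langle g_t,\frac{w_t}{W_t}\Big\rangle\le\exp\Big(\frac{\lambda}{1-\eta}\langle g_t,x_t\rangle\Big).$$
Now $w_{T+1}(v)\le W_{T+1}$ and $W_1=n$ give
$$(1-\eta)\lambda\sum_t g_t(v)\le\log n+\frac{\lambda}{1-\eta}\sum_t\langle g_t,x_t\rangle.$$
Multiplying by $(1-\eta)/\lambda$ proves the lemma. ∎

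### B.4. Proof of Theorem 1: The guarantee and its cost

Suppose first that $pn\le\epsilon$. A component with $c$ nodes has at least $c-1$ live edges, so $\mathsf{OPT}\le k+p|\mathcal E|\le k+\epsilon n$. Any $k$ nodes therefore meet the guarantee, and we return them in $O(k)$ time with no queries. Otherwise, we run REWEIGHT with the parameters (2).

*Approximation.* Put $\theta=(1-\eta)^2$. Lemma 2 gives $0\le\lambda g_t\le\eta$, so Lemma 3 applies. Averaging it over $v\in\Lambda$ shows that, on every run,
$$\frac1T\sum_{t=1}^T\Big[\frac\theta k\sum_{v\in\Lambda}g_t(v)-\langle g_t,x_t\rangle\Big]\le\frac{\log n}{\lambda T}\le\eta.$$
The distribution $x_t$ is determined by the earlier rounds, and the live graph of round $t$ is independent of them. We may thus apply Lemma 1 to $x_t$ conditionally on those rounds. Replacing repeated seeds cannot reduce the spread, so
$$\frac{\mathbb E\,\Gamma(\Lambda^\star)}n\ \ge\ \frac1T\sum_{t=1}^T\mathbb E\,F(x_t)\ \ge\ \theta\Big(1-\frac1e\Big)\frac{\mathsf{OPT}}n-\eta\ \ge\ \Big(1-\frac1e\Big)\frac{\mathsf{OPT}}n-3\eta.\tag{4}$$
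The last step uses $\theta\ge1-2\eta$ and $\mathsf{OPT}\le n$. Since $3\eta=\epsilon$, this is the claimed guarantee.

*Cost.* There are $T=O(\epsilon^{-3}\log n)$ rounds, each making at most $pn^2$ queries in expectation. Finding components by graph search and powers by repeated squaring, a round takes $O(pn^2+n\log n)$ expected time. Step 3 takes $O(n\log n)$ time. As $n<pn^2/\epsilon$, the total is $O(\epsilon^{-4}pn^2\log^2n)$. ∎

*Remark.* The weights need not be stored exactly. A multiplicative error of at most $e^{\pm\eta^3/8}$ in each update adds at most $\eta T/4$ to the bound in Lemma 3, while the last step of (4) has $2\eta/e$ to spare.

## Appendix C. Extension to directed graphs

Eckles et al. also describe a directed version of their result, in which influence follows live arcs and edge queries return in-neighbors. Our argument covers it after a change of scores. This appendix is not needed for Theorem 1.

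**Theorem 2.** *On directed graphs, the guarantee and query bound of Theorem 1 hold with expected run time $O(\epsilon^{-3}pn^2\log n+\epsilon^{-2}kn\log^2n)$.*

*Proof.* Let $R$ be the set of nodes with a live path to a uniformly random root, including the root itself. The root adopts exactly when a seed lies in $R$, so $\Gamma(\mathcal S)=n\,\mathbb P[\mathcal S\cap R\ne\varnothing]$ (Borgs et al. 2014).

In step 2(b), take a fresh $R$ and an independent set $B$ of $k-1$ draws from $x_t$. Put $g_t=k\mathbf 1_R$ if $B\cap R=\varnothing$, and $g_t=0$ otherwise. Use
$$\eta=\epsilon/3,\qquad\lambda=\eta/k,\qquad T=\lceil k\eta^{-2}\log n\rceil.$$

Averaged over $B$, the score vector is $h'(x_t(R))\mathbf 1_R$. Taking expectations in (3) with $C=R$ therefore proves Lemma 1 for these scores. We also have $0\le\lambda g_t\le\eta$ and $\log n/(\lambda T)\le\eta$. The derivation of (4) is thus unchanged.

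To compute $g_t$, explore $R$ by a backward breadth-first search, and abandon the search if the next node to be probed lies in $B$. This is the stopping rule of Guo et al. (2020), and we count its cost as Zhang (2026) does. Given $x_t$, the order of the unabridged search is independent of $B$. Its $j$-th node is probed only if $B$ avoids its first $j$ nodes, which have mass at least $\eta j/n$. The expected number of probes is therefore at most
$$\sum_{j=1}^n\Big(1-\frac{\eta j}n\Big)^{k-1}\le\int_0^{n/\eta}\Big(1-\frac{\eta s}n\Big)^{k-1}ds=\frac n{\eta k}.$$

Each probe uses fresh coins, so given the past it makes at most $pn$ queries in expectation. The expected total is at most $Tpn^2/(\eta k)=O(\epsilon^{-3}pn^2\log n)$. All other work takes $O(n\log n)$ time per round. ∎
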